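# Sharp Neighborhood Sizes for Manifold Dimension Estimation in the Local Quadratic Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quadratic embedding (**QE**) estimator of Bi and Lafaye de Micheaux needs about $d^2/2$ neighbors to fit a manifold of dimension $d$. We ask how many neighbors are necessary in their local model, where uniform points in a tangent ball of unknown radius are lifted to a quadratic graph and perturbed by Gaussian noise. Fix the ratio $\nu>0$ of noise variance to tangent variance, and let $D$ be large. For graphs in $\mathbb R^p$ with dimension at most $D\le p$, root-mean-square slope at most $1/4$ and relative eigengap above $\delta\in[0,1/4]$, the minimax neighborhood size has order $p+\min\{D/\delta^2,D^{3/2}\}$. For bounded codimension and vanishing slope, with no margin in the eigengap, there is a sharp threshold at $(1+\nu)^3p^{3/2}/\sqrt2$. Below it, a randomly rotated saddle cannot be reliably distinguished from a flat ball of one more dimension. Above it, third moments recover the dimension exactly.

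## 1. Introduction

Under the *manifold hypothesis*, data in $\mathbb R^p$ lie near a manifold of some smaller dimension $d$. Most estimators of $d$ examine the $K$ nearest neighbors of a point. Neighbors are scarce when $d$ is large, so it matters how quickly $K$ must grow with $d$.

**Local PCA** [2] and its curvature-adjusted version **CA-PCA** [3] read $d$ from the local covariance spectrum. Bi and Lafaye de Micheaux [1] instead regress each principal coordinate on quadratic functions of the preceding ones, which gives their estimators **QE** and **TLS**. Under a local quadratic model and an eigengap condition, they prove that the **QE** statistic separates $d$ from smaller candidates. Their theorem fixes $d$, lets $K\to\infty$ and uses population principal coordinates. The regression requires $K\ge d(d+3)/2$, and they identify this growth as a limitation.

To our knowledge, existing theory does not say whether this cost is necessary. Finite-sample guarantees for **Local PCA** [4, 5] concern scales at which tangent and normal eigenvalues are well separated. A recent density-based estimator [6] also uses a spectral gap, at small noise. The error bounds in [7, 8] describe a growing sample in fixed dimension.

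Our approach draws on several earlier ideas. Explained variance can be estimated without fitting a regression [9, 10], although here the response and the predictors are themselves unknown directions. Third-moment statistics go back to Mardia [11]. Our threshold is analogous to that for a spike in a long Gaussian matrix [12, 13]. Matching cycle statistics with a second-moment bound follows the strategy of [14].

We obtain three results for the local model of [1], at a fixed noise ratio $\nu>0$.

- **A hard example.** With fewer than $(1-\epsilon)(1+\nu)^3d^{3/2}/\sqrt2$ points, an explicit $d$-dimensional saddle of unknown orientation cannot be reliably told from a flat $(d+1)$-dimensional ball as $d\to\infty$. Both satisfy the eigengap condition of [1].

- **The minimax order.** For root-mean-square slope at most $1/4$, we determine the optimal neighborhood size in terms of both dimensions and the eigengap. When $p=O(d^{3/2})$, a spectral estimator needs only $O(d^{3/2})$ points, however small the gap.

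- **The exact constant.** For bounded codimension and vanishing slope, a cycle estimator attains the constant of the hard example.

Section 2 describes the geometry, Section 3 the estimators, and Section 4 the lower bounds and main theorems. Section 5 discusses their scope. Proofs are in the appendices.

## 2. Local Geometry

### 2.1 The Local Model

Following Appendix H of [1], we observe $K$ independent copies of
$$X=x_0+V\begin{pmatrix}z\\ \boldsymbol q(z)\end{pmatrix}+\varepsilon,\qquad q_\ell(z)=z^\top Q_\ell z,\quad \ell=1,\dots,p-d. \tag{1}$$
Here $z$ is uniform on the ball of radius $h$ in $\mathbb R^d$, $V$ is orthogonal, the $Q_\ell$ are symmetric, and $\varepsilon\sim N(0,\sigma^2I_p)$ is independent of $z$. The parameters $d,h,x_0,V,Q_\ell$ are unknown. Write $\mathcal T$ and $\mathcal N$ for the tangent and normal spaces, and set
$$s^2=\frac{h^2}{d+2},\qquad \nu=\frac{\sigma^2}{s^2},\qquad v=1+\nu,\qquad \Gamma=\operatorname{Cov}\boldsymbol q(z).$$
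The covariance of $X$ on $\mathcal T\oplus\mathcal N$ is $\Sigma=\operatorname{diag}(s^2I,\Gamma)+\sigma^2I$. We use two scale-free quantities:
$$\text{gap}=1-\frac{\|\Gamma\|}{s^2},\qquad \text{slope}^2=\max_{|a|=1}\mathbb E|D\boldsymbol q(z)a|^2=4s^2\Big\|\sum_\ell Q_\ell^2\Big\|.$$
The eigengap condition of [1] is exactly $\text{gap}>0$, and we assume it throughout. If all principal curvatures at $x_0$ are at most $\kappa$ in absolute value, then $\text{slope}\le\kappa h\sqrt{(p-d)/(d+2)}$. Thus the slope vanishes as $d\to\infty$ when $\kappa h$ and the codimension are bounded.

### 2.2 Flat and Saddle-Shaped Neighborhoods

Let $d$ be even, $p=d+1$, $x_0=0$ and $s=1$. The *flat model* is the noisy ball of dimension $d+1$. For $0<\delta\le1/2$, the *saddle model* has dimension $d$ and
$$q_1(z)=\theta\, z^\top J_0z,\qquad J_0=\operatorname{diag}(I_{d/2},-I_{d/2}),\qquad \theta^2=\frac{(1-\delta)(d+4)}{2d(d+2)}. \tag{2}$$
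Its gap is $\delta$, by (4) below. Its slope is $2\theta\le(1+o(1))\sqrt{2/d}$.

### 2.3 Capturing Curvature through Third Moments

Let $T=\mathbb E(X-\mathbb EX)^{\otimes3}$, which does not depend on the noise. We also view $T$ as a $p\times p^2$ matrix, and write $T(w)$ for the matrix $T(w,\cdot,\cdot)$. A normal coordinate of large variance must correlate with products of tangent coordinates. A tangent coordinate correlates with products only through the slope. So $T$ separates the directions that the covariance confuses.

## 3. Design of Optimal Estimators

### 3.1 Correcting PCA by Skewness

The first estimator keeps all directions of nearly maximal variance, then removes those with a large third moment.

**Algorithm 1 (SK-PCA).** Put $N=\lfloor K/8\rfloor$.

1. Form $\hat\Sigma=\frac1{2N}\sum_{i\le N}(X_{2i-1}-X_{2i})^{\otimes2}$, with eigenvalues $\hat\lambda_1\ge\dots\ge\hat\lambda_p$. Set $\hat s^2=\hat\lambda_1/v$.
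2. Let $P$ project onto the eigenvectors with eigenvalue at least $\hat\lambda_1-\hat s^2/20$, and let $r$ be its rank.
3. Take two fresh batches of $N$ triples $(X,X',X'')$. For each triple put
$$A=P(X-X'),\qquad \Phi=(P(X-X''))^{\otimes2}-(P(X'-X''))^{\otimes2}.$$
Let $\hat T_1,\hat T_2$ be the batch averages of $\frac12A\Phi^\top$, with $\Phi$ viewed as a vector.
4. Return $r$ minus the number of singular values of $\hat T_1\hat T_2^\top$ above $\frac34\hat s^6$.

### 3.2 A Cycle Estimator

Splitting the sample costs a constant factor. The second estimator avoids this loss when the codimension is at most a known constant $c_0$.

**Algorithm 2 (CYC).** Fix an integer $k\ge2$.

1. From $2\lfloor p^{5/4}\rfloor$ observations, compute the sample mean $\hat\mu$, and $\hat\Sigma,\hat s$ as above.
2. For each remaining observation, let $H_i$ be the orthogonal projection of $(X_i-\hat\mu)^{\otimes3}$ onto the traceless symmetric tensors, viewed as a $p\times p^2$ matrix.
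3. Let $U$ be the average of $\operatorname{tr}(H_{i_1}H_{i_2}^\top\cdots H_{i_{2k-1}}H_{i_{2k}}^\top)$ over distinct $i_1,\dots,i_{2k}$.
4. Return the integer nearest to
$$p-c_0+\sum_{j>p-c_0}\big(\hat\lambda_j/\hat s^2-\nu\big)^k-U/(2\hat s^6)^k .$$

### 3.3 Properties and Complexity

**Proposition 1 (Third moments separate normal from tangent directions).** *Let $s=1$ and $\text{slope}\le\alpha$. For unit vectors $a\in\mathcal T$ and $b\in\mathcal N$,*
$$\|T(a)\|_F^2\le8\alpha^2,\qquad \|P_{\mathcal T}T(b)P_{\mathcal T}\|_F^2\ge\tfrac65\,(b^\top\Gamma b-\alpha^2).$$

**Proposition 2 (Recovery in any codimension).** *Suppose $\text{slope}\le1/4$ and $\nu\ge0$. Each of the following holds with probability at least $0.9$.*

*(i) If $K\ge C(v^2p+v^3d^{3/2})$, with $C$ an absolute constant, then **SK-PCA** returns $d$.*

*(ii) If $\text{gap}>\delta$, $0<\delta\le1/4$ and $K\ge C_\nu(p+d/\delta^2)$, then exactly $d$ eigenvalues of $\hat\Sigma$ in Algorithm 1 exceed $\hat\lambda_1-\delta\hat s^2/2$.*

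*When $p\ge2d$, both statements also hold with $\hat s^2=\hat\lambda_1-\hat\lambda_p$, so $\nu$ need not be known.*

Define the critical size
$$K_c(p)=(1+\nu)^3p^{3/2}/\sqrt2. \tag{3}$$
The *error* of an estimator on a class is its largest probability of missing $d$.

**Proposition 3 (Recovery above the critical size).** *Fix $\nu,c_0,k$. Let $p\to\infty$, $\alpha_p\to0$ and $K/K_c(p)\to\rho\in(1,\infty)$. On the models with $p-d\le c_0$ and $\text{slope}\le\alpha_p$, the error of **CYC** is at most $18k\rho^{-2k}+o(1)$.*

**SK-PCA** uses $O(Kp^2+p^3+Kr^3+r^4)$ operations, and $r\le2d$ on the event constructed in the proof. **CYC** runs in polynomial time for each fixed $k$.

## 4. Lower Bounds and Optimality

**Theorem 1 (A saddle hides a dimension).** *Fix $\nu>0$ and let $d\to\infty$ through even integers. Suppose $\delta\in(0,1/2]$ and $K$ satisfy*
$$K\delta^2/d\to0,\qquad K/K_c(d)\to\rho<1 .$$
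*Test the flat model against the saddle model with a Haar distributed rotation $V$. The sum of the two error probabilities of any test stays bounded away from zero. If $\rho=0$, it is at least $1-o(1)$.*

Let $K^*(D,p,\delta)$ be the least $K$ for which some estimator has error at most $1/4$ on the models (1) with noise ratio $\nu$, $1\le d\le D$, $\text{slope}\le1/4$ and $\text{gap}>\delta$.

**Theorem 2 (Minimax neighborhood size).** *Fix $\nu>0$. For all $p\ge D\ge D_\nu$ and $0\le\delta\le1/4$,*
$$K^*(D,p,\delta)\asymp p+\min\{D/\delta^2,\;D^{3/2}\},$$
*with constants depending only on $\nu$.*

**Theorem 3 (Sharp threshold).** *Fix $\nu>0$ and $c_0\ge2$. Let $p\to\infty$, $2/\sqrt p\le\alpha_p\to0$ and $K/K_c(p)\to\rho$. On the models with $p-d\le c_0$, $\text{slope}\le\alpha_p$ and $\text{gap}>0$, the minimax error tends to zero if $\rho>1$. It stays bounded away from zero if $\rho<1$.*

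On the class of Theorem 2, counting eigenvalues is therefore optimal in order when $\delta\ge D^{-1/4}$, and **SK-PCA** is optimal in order for smaller gaps. For $p=O(D^{3/2})$ and $\delta=0$, the neighborhood size required by **QE** can be reduced by a factor of order $\sqrt D$, and by no more.

## 5. Conclusion

In the local model of [1], with moderate slope and ambient dimension, the dimension can be identified long before a quadratic regression can be fitted. The exponent $3/2$ is optimal, and for bounded codimension and vanishing slope so is the constant in (3).

The results concern model (1), and do not address the selection of neighbors from a global sample. The lower bounds allow $x_0$, $s$ and $\sigma$ to be known, but they use $\nu>0$ and an unknown $h$: the two radii in Theorem 1 differ by a factor $1+O(1/d)$. Since $\text{gap}\ge1-\kappa^2h^2/2$, small gaps arise only when the neighborhood is at least comparable to the radius of curvature. We have no matching upper bound for steep graphs.

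## Appendix A: Notation and Cited Results

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_q$ for the operator, Frobenius and $L^q$ norms, and $g$ for a standard Gaussian vector. We rescale so that $s=1$. Then $z$ is uniform on the ball of radius $\sqrt{d+2}$, and $\mathbb E|z|^{2j}\le\mathbb E|g|^{2j}$ for all integers $j\ge1$. Besides classical facts on spherical harmonics [22], we use four results.

**(T1)** [16] A polynomial $f$ of degree $k$ in a log-concave vector satisfies $\|f\|_q\le C_{k,q}\|f\|_2$.

**(T2)** [17] $\operatorname{Var}f(z)\le C\,\mathbb E|\nabla f(z)|^2$, with $C$ absolute.

**(T3)** [18, Theorem 2] Let $Y$ be centered with covariance $S$, and suppose $\|\langle u,Y\rangle\|_8\le C_0\|\langle u,Y\rangle\|_2$ for all $u$. Put $\tilde Y=Y\mathbf 1\{|Y|^4\le N\|S\|\operatorname{tr}S\}$. If $N\ge C\operatorname{tr}S/\|S\|$, then $N$ independent copies satisfy
$$\mathbb E\Big\|\frac1N\sum_i\tilde Y_i\tilde Y_i^\top-\mathbb E\tilde Y\tilde Y^\top\Big\|\le C\sqrt{\|S\|\operatorname{tr}S/N},\qquad C=C(C_0).$$

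**(T4)** Let $J=OJ_0O^\top$ with $O$ Haar on $SO(d)$. For locally Lipschitz $f$ and $q\ge2$,
$$\|f(J)-\mathbb Ef(J)\|_q\le C\sqrt{q/d}\;\big\|\,\|\nabla f(J)\|_F\big\|_q .$$
This combines the log-Sobolev inequality on $SO(d)$ [19] with the moment bound of [20], since $O\mapsto J$ is $2$-Lipschitz. In particular, a $1$-Lipschitz $f$ exceeds its mean by $t$ with probability at most $Ce^{-cdt^2}$.

## Appendix B: Proofs of the Upper Bounds

The estimators are translation invariant, so we take $X=\xi+\sqrt\nu g$, where $\xi=(z,y)$ and $y_\ell=z^\top Q_\ell z-\operatorname{tr}Q_\ell$. Write $Q_\ell=Q_\ell^0+m_\ell I$ with $Q^0_\ell$ traceless. For $b\in\mathcal N$, let $Q_b,Q_b^0,m_b,y_b$ be the corresponding linear combinations. Put $\beta=(d+2)/(d+4)\ge3/5$.

### Proof of Proposition 1

The fourth moments of $z$ are $\beta$ times the Gaussian ones. Hence
$$S_b:=\mathbb E[y_bzz^\top]=2\beta\Big(Q_b-\frac{d\,m_b}{d+2}I\Big)=2\beta Q_b^0+\frac{4m_b}{d+4}I,\qquad b^\top\Gamma b=2\beta\|Q_b^0\|_F^2+\frac{4d\,m_b^2}{d+4}. \tag{4}$$
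The slope bound gives
$$|m|^2\le\frac1d\sum_\ell\|Q_\ell\|_F^2\le\frac{\alpha^2}4,\qquad \Big\|\sum_\ell(Q_\ell^0)^2\Big\|\le\alpha^2,\qquad \operatorname{tr}\Gamma\le\frac{\alpha^2d}2. \tag{5}$$
By the symmetry $z\mapsto-z$, the matrix $T(a)$ has only mixed tangent–normal blocks, and $T(b)$ has only diagonal blocks. Therefore
$$\|T(a)\|_F^2=2\sum_\ell|S_\ell a|^2\le8(\alpha/2+|m|)^2\le8\alpha^2.$$
The tangent block of $T(b)$ is $S_b$, and $\|S_b\|_F^2\ge\frac65\cdot2\beta\|Q_b^0\|_F^2\ge\frac65(b^\top\Gamma b-\alpha^2)$. ∎

### Two concentration lemmas

**Lemma 1.** *If $\text{slope}\le1/4$ and $B$ is symmetric, then $\operatorname{Var}(X^\top BX)\le Cv\,\mathbb E|BX|^2\le Cv^2\|B\|_F^2$.*

*Proof.* The noise contributes $4\nu\mathbb E|B\xi|^2+2\nu^2\|B\|_F^2$, so assume $\nu=0$. Write $\xi=\xi^0+\tau m$, where $\tau=|z|^2-d$ and $\xi^0=(z,(z^\top Q^0_\ell z)_\ell)$. The two parts are uncorrelated, and $\operatorname{Var}\tau\in[4/5,4]$. By (T1) and Hölder's inequality, the terms of $\xi^\top B\xi$ involving $\tau$ have second moment at most $C\mathbb E|B\xi|^2$.

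Write $(B\xi^0)_{d+\ell}=\langle u_\ell,z\rangle+z^\top R_\ell z$ with $R_\ell$ traceless, so that $\sum_\ell(|u_\ell|^2+\|R_\ell\|_F^2)\le\mathbb E|B\xi^0|^2$. By (T2),
$$\operatorname{Var}(\xi^{0\top}B\xi^0)\le C\mathbb E|B\xi^0|^2+C\mathbb E\Big|\sum_\ell\langle u_\ell,z\rangle Q^0_\ell z\Big|^2+C\mathbb E\Big|\sum_\ell(z^\top R_\ell z)Q^0_\ell z\Big|^2 .$$
The last two integrands are homogeneous, so replacing $z$ by $g$ can only increase their means. Wick's formula bounds these means by
$$2\Big\|\sum u_\ell\otimes Q_\ell^0\Big\|_F^2+\Big|\sum Q_\ell^0u_\ell\Big|^2\quad\text{and}\quad6\Big\|\sum R_\ell\otimes Q_\ell^0\Big\|_F^2+4\Big\|\sum Q_\ell^0R_\ell\Big\|_F^2 .$$
The Gram matrix of the $Q_\ell^0$ is at most $I$ by (4), and $\|\sum(Q_\ell^0)^2\|\le1$ by (5). So both bounds are at most $C\mathbb E|B\xi^0|^2$. ∎

Taking $\nu=0$ and applying Cauchy–Schwarz gives $\|T\|\le C$.

**Lemma 2.** *Let $Y$ be a vector of polynomials of degree at most six in a log-concave vector, with $\|\mathbb EYY^\top\|\le a$ and $\mathbb E|Y|^2\le ar$ for an integer $r\ge1$. Assume either that $N\ge Cr^{3/2}$, or that $N\ge Cr$ and $\operatorname{Var}|Y|^2\le C_0a^2r$. Then, with probability at least $1-\eta$,*
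$$\Big\|\frac1N\sum_iY_iY_i^\top-\mathbb EYY^\top\Big\|\le Ca\sqrt{r/N},\qquad C=C(\eta,C_0).$$

*Proof.* Append an independent $N(0,aI_r)$ block and multiply by a random sign. The covariance now has norm $a$ and trace in $[ar,2ar]$. The truncation in (T3) acts only when $|Y|^2>a\sqrt{Nr}$. By (T1) and Markov's inequality, this has probability $O((r/N)^4)$ in the first case and $O(N^{-2})$ in the second, hence at most $\eta/(2N)$. So with probability at least $1-\eta/2$ no observation is truncated. Truncation changes $\mathbb EYY^\top$ by $O(a/\sqrt N)$. Now apply (T3) and Markov's inequality. ∎

Applied to $Y=(X-X')/\sqrt2$, the lemmas show that, for $N\ge C\operatorname{tr}\Sigma/v$ and at any fixed confidence level,
$$\|\hat\Sigma-\Sigma\|\le C\sqrt{v\operatorname{tr}\Sigma/N}\le Cv\sqrt{p/N}. \tag{6}$$

### Proof of Proposition 2

Each probabilistic bound below is taken at confidence $0.99$. Let $\epsilon$ be a small absolute constant. By (6), we may assume $\|\hat\Sigma-\Sigma\|\le\epsilon$, so that $\hat s^2\in[0.95,1.05]$. This also holds for $\hat s^2=\hat\lambda_1-\hat\lambda_p$ when $p\ge2d$, because then $\lambda_{\min}(\Gamma)\le1/32$ by (5).

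**(i)** Condition on $\hat\Sigma$, and let $W$ be the range of $P$. Every unit $w\in W$ has $w^\top(\Sigma-\nu I)w\ge0.9$. Thus $0.9r\le d+\operatorname{tr}\Gamma$, and $r\le2d$. For unit $a\in\mathcal T$ we have $|(\hat\Sigma-vI)a|\le\epsilon$, while the eigenvalues of $\hat\Sigma$ outside $W$ are below $v-1/25$. Hence $|(I-P)a|\le25\epsilon$. It follows that $W$ is the orthogonal sum of $P\mathcal T$ and $W\cap\mathcal N$, of dimensions $d$ and $r-d$.

Let $T_P=T(P\cdot,P\cdot,P\cdot)$. For unit $w$, Proposition 1 and $\|T\|\le C$ give
$$\|T_P(w)\|_F^2\le\tfrac12+C\epsilon\quad(w\in P\mathcal T),\qquad\|T_P(w)\|_F^2\ge1-C\epsilon\quad(w\in W\cap\mathcal N).$$
By the min–max principle, $T_PT_P^\top$ has $r-d$ eigenvalues at least $1-C\epsilon$, and the others are at most $\frac12+C\epsilon$. Since $\frac34\hat s^6\in[0.64,0.87]$, it suffices to estimate this matrix within $0.1$.

Direct expansion gives $\mathbb E\frac12A\Phi^\top=T_P$. Lemma 1 gives $\|\mathbb E\Phi\Phi^\top\|\le Cv^2$. For a fixed nonzero matrix $B$ with range in $W$, apply Lemma 2 to $(A/\sqrt v,\;B\Phi/(v\|B\|))$. The off-diagonal block yields
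$$\|(\hat T_j-T_P)B^\top\|\le Cv^{3/2}\sqrt{d/N}\,\|B\|. \tag{7}$$

To bound $\|\hat T_2\|$, put $Z_i=\frac12A_i\Phi_i^\top-T_P$. The products $Z_iZ_j^\top$ with $i\ne j$ are uncorrelated across different unordered pairs. So (T1) gives
$$\mathbb E\Big\|\sum_{i\ne j}Z_iZ_j^\top\Big\|_F^2\le CN^2\,\mathbb E\big[|A_1|^2|A_2|^2\langle\Phi_1,\Phi_2\rangle^2\big]\le CN^2v^6d^4 .$$
Also $Z_iZ_i^\top\preceq Y_iY_i^\top+2T_PT_P^\top$, where $Y=(|P(X-X'')|^2+|P(X'-X'')|^2)A$. Since $\|\mathbb EYY^\top\|\le Cv^3d^2$, Lemma 2 gives $\|\sum_iZ_iZ_i^\top\|\le CNv^3d^2$. Together these bounds show $\|\hat T_2-T_P\|^2\le Cv^3d^2/N$.

Apply (7) with $(j,B)=(1,\hat T_2)$, using independence, and with $(j,B)=(2,T_P)$. Then
$$\|\hat T_1\hat T_2^\top-T_PT_P^\top\|\le C\big(v^{3/2}\sqrt{d/N}+v^3d^{3/2}/N\big)\le0.1 .$$

**(ii)** We use the Schur complement method for spiked matrices [15]. Constants may depend on $\nu$. Write $\hat\Sigma=\mathbf X^\top\mathbf X$ with $\mathbf X=\Xi+E$, where $\Xi$ is the noiseless part and $E$ has independent $N(0,\nu/N)$ entries. Put $e=\sqrt{d/N}$. By (6) with zero noise, the singular values of $\Xi$ satisfy
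$$|\theta_i^2-1|\le Ce\quad(i\le d),\qquad\theta_i^2\le1-\delta+Ce\quad(i>d),$$
and the number $r$ of indices with $\theta_i^2>1/2$ is at most $3d$.

Condition on $\Xi$ and use its singular bases. Let $\Theta=\operatorname{diag}(\theta_1,\dots,\theta_r)$, and let $Z$ be $\mathbf X$ with its first $r$ rows and columns removed. Standard Gaussian norm bounds give $\|Z\|^2\le\nu+\frac12+C\sqrt{p/N}\le\nu+0.6$.

Take $x>0$ with $x^2-\nu\in[0.7,1.1]$. The number of eigenvalues of $\hat\Sigma$ above $x^2$ equals the number of positive eigenvalues of $\left(\begin{smallmatrix}-xI&\mathbf X\\\mathbf X^\top&-xI\end{smallmatrix}\right)$. The principal block belonging to $Z$ is negative definite with bounded inverse, so we may count in its Schur complement. The remaining noise entries are independent of $Z$. The Hanson–Wright inequality and a net in $\mathbb R^{2r}$ therefore place this complement within $Ce$ of its conditional mean
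$$\begin{pmatrix}(a_1-x)I&\Theta\\\Theta&(a_2-x)I\end{pmatrix},\qquad a_1=\frac{\nu x}N\operatorname{tr}(x^2I-Z^\top Z)^{-1},\quad a_2=\frac{\nu x}N\operatorname{tr}(x^2I-ZZ^\top)^{-1}.$$
This holds for any given $x$, which may depend on $Z$. Both $a_1$ and $a_2-\nu/x$ are $O(p/N)$, as are their derivatives in $x$. So $\phi(x)=(x-a_1)(x-a_2)$ is within $O(p/N)$ of $x^2-\nu$ in the $C^1$ norm.

The displayed matrix splits into $2\times2$ blocks with trace at most $-c$ and determinant $\phi(x)-\theta_i^2$. At the points where $\phi$ equals $1+\delta/10$, $1-\delta/10$ and $1-9\delta/10$, the counts are therefore $0$, $d$ and $d$. Hence $\hat\lambda_1-\hat\lambda_d\le\delta/4$, and $\hat\lambda_d-\hat\lambda_{d+1}\ge3\delta/4$ if $d<p$. ∎

### Proof of Proposition 3

All estimates are uniform over the class. By (6), the preliminary estimates are consistent. We condition on them and assume $\|\hat\Sigma-\Sigma\|+|\hat\mu|=o(1)$. The sum in step 4 is then $\operatorname{tr}\Gamma^k+c_0-(p-d)+o(1)$. By Chebyshev's inequality at distance $1/3$, it suffices to prove
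$$\mathbb EU/2^k=\operatorname{tr}\Gamma^k+o(1),\qquad\operatorname{Var}(U/2^k)\le2k\rho^{-2k}+o(1). \tag{8}$$

**The mean.** For unit $b\in\mathcal N$ we have $m_b\to0$ and $|\mathbb E(z^\top Q_b^0z)^3|\le8|\operatorname{tr}(Q_b^0)^3|\le8\alpha_p$. Thus $\mathbb Ey_b^3\to0$, and the purely normal part of $T$ tends to zero. The matrix $TT^\top$ is block diagonal. By (4), its normal block is $2\Gamma+o(1)$. Its tangent block has bounded trace and norm at most $8\alpha_p^2$. So $\|T\|_F=O(1)$ and $\operatorname{tr}(TT^\top)^k=2^k\operatorname{tr}\Gamma^k+o(1)$.

Let $\Pi$ be the projection in step 2. The trace vector $t_i=\sum_jT_{ijj}$ is bounded by (4), so $\|T-\Pi T\|_F^2=3|t|^2/(p+2)\to0$. Moreover, $\Pi$ annihilates $\hat\mu\otimes I$, and $\|\Sigma-vI\|_F\le\sqrt{c_0}$. Hence $\bar T=\mathbb EH_i$ satisfies $\|\bar T-T\|_F\to0$. Since $\mathbb EU=\operatorname{tr}(\bar T\bar T^\top)^k$, the first claim in (8) follows.

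**One observation.** Let $B$ be a traceless symmetric tensor, and let $B_{\mathcal N}$ be its part with first index normal. Write $X-\hat\mu=X_{\mathcal T}+Y$, where $Y=X_{\mathcal N}-\hat\mu$. The vector $X_{\mathcal T}$ is rotation invariant in $\mathcal T$, and $\mathbb E|X_{\mathcal T}|^6\le v^3\mathbb E|g_{\mathcal T}|^6$. The trace of $B$ over $\mathcal T$ is minus its trace over $\mathcal N$. Wick's formula therefore gives
$$\mathbb E\,B(X_{\mathcal T},X_{\mathcal T},X_{\mathcal T})^2\le v^3\big(6\|B\|_F^2+9c_0\|B_{\mathcal N}\|_F^2\big).$$
Every other term of $\langle B,(X-\hat\mu)^{\otimes3}\rangle$ contains $B(Y)$, a combination of the traceless matrices $B(\hat\mu)$ and $B(e_\ell)$, where the $e_\ell$ form a basis of $\mathcal N$. Any fixed traceless symmetric $B'$, evaluated on two vectors among $X_{\mathcal T},Y$, has $L^4$ norm $O(\|B'\|_F)$ by Lemma 1 and (T1). So these terms have $L^2$ norm $O(\|B_{\mathcal N}\|_F+|\hat\mu|\|B\|_F)$.

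Consequently, for each $\epsilon>0$ and large $p$, the covariance operator of $H_i$ satisfies
$$\mathcal C\preceq6v^3(1+\epsilon)\operatorname{Sym}+F,\qquad0\preceq F\preceq C_\epsilon I,\qquad\operatorname{rank}F\le c_0p^2, \tag{9}$$
where $\operatorname{Sym}$ averages over the six permutations of the indices.

**The variance.** The kernel of $U$ is $\langle\mathcal G,H_{i_1}\otimes\dots\otimes H_{i_{2k}}\rangle$. The tensor $\mathcal G$ contracts indices along the $3k$ edges of a $2k$-cycle whose alternate edges are doubled. Let $N\sim K$ be the number of remaining observations. Expanding $H_i=\bar T+(H_i-\bar T)$ gives $U-\mathbb EU=\sum_{S\ne\emptyset}U_S$, where $S$ is the set of vertices with a centered factor.

If $S$ is a proper subset, connectedness implies that it spans $e(S)<3|S|/2$ edges. Inserting $\bar T$ at the other vertices leaves a tensor of squared norm at most $p^{e(S)}\|\bar T\|_F^{2(2k-|S|)}$. By (9), $\mathbb EU_S^2\le CN^{-|S|}p^{e(S)}\to0$.

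For the full vertex set,
$$\mathbb EU_S^2=\binom N{2k}^{-1}\langle\tilde{\mathcal G},\mathcal C^{\otimes2k}\tilde{\mathcal G}\rangle,$$
where $\tilde{\mathcal G}$ is $\mathcal G$ averaged over vertex permutations. Insert (9). Applying $F^{1/2}$ at one vertex of $\mathcal G$ gives squared norm $p^{3k-3}\operatorname{tr}F=O(p^{3k-1})$, so all terms containing $F$ are $o(1)$. What remains is
$$(1+o(1))\big(v^3(1+\epsilon)/N\big)^{2k}\sum_\pi\langle\mathcal G,\pi\mathcal G\rangle,$$
where $\pi$ permutes the vertices and the three indices at each vertex. A summand equals $p^{3k}$ if $\pi$ preserves the pairing of indices into edges, and is at most $p^{3k-1}$ otherwise. There are $2k\cdot2^k$ preserving permutations, from the vertex symmetries and the swaps of parallel edges. Letting $\epsilon\to0$ gives
$$\operatorname{Var}(U/2^k)\le2k\Big(\frac{v^6p^3}{2N^2}\Big)^k+o(1)=2k\rho^{-2k}+o(1).\qquad∎$$

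## Appendix C: Proofs of the Lower Bounds

Constants may depend on $\nu$. Put $n=d+1$. We compare both models of Theorem 1 with the *noisy sphere* $\mathbb P_*$, the law of a uniform point of $\sqrt n\,S^{n-1}$ plus $\sqrt\nu g$. The proof expands the likelihood ratio in spherical harmonics and shows that a single cubic harmonic determines the threshold.

### Randomly rotated harmonics

For $\zeta$ uniform on $S^{d-1}$, the variable $t=\zeta^\top J_0\zeta$ has density proportional to $(1-t^2)^{d/4-1}$. Let $\pi_k$ be its orthonormal polynomials. Then $Y_k(\zeta)=\pi_k(t)$ is a spherical harmonic of degree $2k$, because averaging a polynomial of lower degree over $O(d/2)\times O(d/2)$ gives a polynomial in $t$ of degree below $k$. For a function $F$ and a rotation $O$, write $F^O(x)=F(O^\top x)$.

**Lemma 3.** *Let $O$ be Haar on $SO(d)$. For $F\in L^2(S^{d-1})$, $k\ge1$ and $q\ge2$,*
$$\|\langle Y_k^O,F\rangle\|_q\le(Ck^2\sqrt q/d)^k\|F\|_2 .$$

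*Proof.* We may assume $F(\zeta)=\langle\mathbf F,\zeta^{\otimes2k}\rangle$ with $\mathbf F$ symmetric and traceless. For every tensor $\mathbf B$,
$$\mathbb E\big[\langle\mathbf B,\zeta^{\otimes2k}\rangle F(\zeta)\big]=b_k\langle\mathbf B,\mathbf F\rangle,\qquad b_k=\frac{(2k)!}{d(d+2)\cdots(d+4k-2)}\le(2k/d)^{2k}.$$
With $\mu=d/4-1/2$, the squared norms of consecutive monic orthogonal polynomials of $t$ have ratio $\frac{k(k+2\mu-1)}{4(k+\mu)(k+\mu-1)}\ge\frac1{d+2}$. So the leading coefficient of $\pi_k$ is at most $(d+2)^{k/2}$. Thus, with $J=OJ_0O^\top$ and $f(J)=\langle\mathbf F,J^{\otimes k}\rangle$,
$$|\langle Y_k^O,F\rangle|\le(d+2)^{k/2}b_k|f(J)|,\qquad\|F\|_2^2=b_k\|\mathbf F\|_F^2 .$$
The polynomial $\mathbb E(x^\top Jx)^j$ is a multiple of $|x|^{2j}$. Since $\mathbf F$ is traceless, $\mathbb ED^if(J)=0$ for all $i<k$.

We iterate (T4) as in [21]. Applying it to the entries of $D^if$ with exponent two bounds $\mathbb E\|D^if\|_F$. Applying it then to $\|D^if\|_F$ gives
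$$\big\|\|D^if\|_F\big\|_q\le C\sqrt{q/d}\,\big\|\|D^{i+1}f\|_F\big\|_q .$$
Hence $\|f\|_q\le(C\sqrt{q/d})^kk!\,\|\mathbf F\|_F$, and the claim follows. ∎

The leading term needs an exact constant.

**Lemma 4.** *Fix $C_1$. Uniformly over symmetric $B$ with $\|B\|\le1$ and over $|\vartheta|\le C_1\sqrt d$,*
$$\mathbb E\exp(\vartheta\operatorname{tr}JB)\le\exp\big((1+o(1))\vartheta^2\big).$$

*Proof.* We may take $\vartheta\ge0$. Let $f(O)=\operatorname{tr}JB$, and give $SO(d)$ the Frobenius metric. Summing over an orthonormal basis of antisymmetric matrices $Z$ gives $\sum_Z[Z,[Z,J]]=-dJ$. Hence $\Delta f=-d\cdot f$, and $|\nabla f|=\|[J,B]\|_F\le2\sqrt d$.

The matrix $J$ is isotropic in the space of traceless symmetric matrices, whose dimension is at least $d^2/2$. So $\mathbb Ef^2\le2$ and $\mathbb E|\nabla f|^2=d\,\mathbb Ef^2\le2d$. Since $|\nabla f|$ is $2$-Lipschitz in $J$, (T4) shows that it exceeds $\sqrt{2d}+d^{1/3}$ with probability at most $Ce^{-cd^{5/3}}$.

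Let $M(\vartheta)=\mathbb Ee^{\vartheta f}\ge1$. As $|\vartheta f|\le C_1d^{3/2}$, integration by parts gives
$$M'(\vartheta)=\frac\vartheta d\,\mathbb E\big[|\nabla f|^2e^{\vartheta f}\big]\le(2+o(1))\,\vartheta M(\vartheta).$$
Integrating proves the lemma. ∎

### The likelihood ratio of one observation

Let $u$ be the noiseless point, with $R=|u|$ and $\eta=u/R$. In the saddle model, with $V=I$ and $\zeta=z/|z|$, condition on
$$|z|^2\ge d-\log^2d,\qquad|t|\le(\log d)/\sqrt d .$$
In the flat model, condition on $R^2\ge d-\log^2d$. The discarded events have probability at most $Ce^{-c\log^2d}$, so the laws of the samples change by $o(1)$ in total variation. We use these truncated models from now on. In both, $|R^2-n|\le C\log^2d$.

Write points of $S^{n-1}$ as $(\sqrt{1-w^2}\,\zeta,\,w)$. Under the uniform law, $\zeta$ and $w$ are independent. The functions invariant under $O(d/2)\times O(d/2)$ have the orthonormal basis
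$$Y_{kj}=Y_k(\zeta)\,G_{kj}(w),\qquad k,j\ge0 .$$
Here $G_{kj}$ is $(1-w^2)^k$ times a polynomial of degree $j$ with positive leading coefficient and the parity of $j$. For each $k$, the $G_{kj}$ are orthonormal. The function $Y_{kj}$ is a harmonic of degree $\ell=2k+j$.

The density of the saddle model with respect to $\mathbb P_*$ has this invariance, so
$$L(x)=\sum_{k,j}c_{kj}(|x|)\,Y_{kj}(x/|x|).$$

**Lemma 5.** *Under the hypotheses of Theorem 1, for large $d$ and with norms in $L^2(\mathbb P_*)$:*

*(a) $\|c_{00}\|_2^2=1+o(1/K)$, and the same holds for the density of the flat model.*

*(b) $c_{kj}=0$ if $k+j$ is odd, and $\|c_{kj}\|_2\le C\ell^{-100}$ for $\ell\ge1$.*

*(c) $\sum_{j\ge1}\|c_{0j}\|_2^2+\sum_{j\ne1}\|c_{1j}\|_2^2\le\omega:=C(\delta^2+d^{-3/4})$.*

*(d) $\|c_{11}\|_2^2\le(1+C\delta+o(1))\,v^{-3}$.*

*Proof.* (a) The function $c_{00}$ is the likelihood ratio of $|X|$. Given $R$, the variable $|X|^2/\nu$ is chi-squared with $n+2I$ degrees of freedom, where $I$ is Poisson with mean $R^2/(2\nu)$. Let $R'$ be an independent copy of $R$. Data processing from $I$ to $|X|$ gives
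$$\|c_{00}\|_2^2\le\mathbb E\exp\frac{(R^2-n)(R'^2-n)}{2\nu n}=1+\frac{(\mathbb ER^2-n)^2}{2\nu n}+O\Big(\frac{\log^8d}{d^2}\Big).$$
Up to a negligible truncation error, $\mathbb ER^2$ is $n-\delta$ for the saddle and $n$ for the flat model. The flat density is radial, so both claims follow.

(b) Swapping the two halves of $z$ and negating the last coordinate preserves the saddle law and multiplies $Y_{kj}$ by $(-1)^{k+j}$. This proves the first claim.

Fix a unit vector $e$, and put $X_*=\sqrt n\,e+\sqrt\nu g$ and $\tau=\langle e,X_*\rangle/|X_*|$. Let $\Lambda_R$ be the likelihood ratio of $N(Re,\nu I)$ to $N(\sqrt n\,e,\nu I)$, evaluated at $X_*$. Let $P_\ell$ be the zonal polynomial of degree $\ell$ on $S^{n-1}$, with $P_\ell(1)=1$. The Funk–Hecke formula gives
$$c_{kj}(r)=\mathbb E_u\big[Y_{kj}(\eta)\,W_{\ell,R}(r)\big],\qquad W_{\ell,R}(r)=\mathbb E\big[\Lambda_RP_\ell(\tau)\,\big|\,|X_*|=r\big]. \tag{10}$$
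Set $\epsilon=d^{-2/5}$. Since $|R-\sqrt n|\le C\log^2d/\sqrt d$, we have $\|\Lambda_R-1\|_2\le\epsilon$ and $\|\Lambda_R\|_4\le2$.

Laplace's formula reads
$$P_\ell(\tau)=\mathbb E_\chi\big(\tau+i\sqrt{1-\tau^2}\,\chi\big)^\ell, \tag{11}$$
where $\chi$ is a coordinate of a uniform point of $S^{d-1}$. The integrand has modulus at most $\exp(-\ell(1-\tau^2)(1-\chi^2)/2)$. For large $d$, both $1-\tau^2$ and $1-\chi^2$ have bounded negative moments of any fixed order. Hence $\|P_\ell(\tau)\|_4\le C\ell^{-100}$, and
$$\|W_{\ell,R}\|_2\le C\ell^{-100},\qquad\|W_{\ell,R}-W_{\ell,\sqrt n}\|_2\le\epsilon. \tag{12}$$

Now consider the coordinates $(\zeta,w)$ of $\eta$ under the saddle law. The variables $|z|$ and $t$ are independent, and
$$\frac w{\sqrt{1-w^2}}=\theta|z|\,t,\qquad\theta|z|=\sqrt{(1-\delta)/2}\,\big(1+O(\log^2d/d)\big). \tag{13}$$
Given $|z|$, the variable $x=\sqrt d\,w$ is supported on a symmetric interval with half-length between $0.4\log d$ and $\log d$. On that interval, a change of variables shows that its density is $1+O(\log^4d/d)$ times the $N(0,1-\delta)$ density. Under the uniform law, the same approximation holds on $|x|\le\log d$ with $N(0,1)$.

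The ratio of these two normal densities is at most $\sqrt2$ and equals $1+O(\delta(1+x^2))$. So the density $f$ of $w$, relative to its law under the uniform measure, satisfies
$$f\le2,\qquad\|f-1\|_4\le C(\delta+\epsilon). \tag{14}$$
The density of $\zeta$ is also at most $2$. Cauchy–Schwarz now gives $\mathbb E|Y_{kj}(\eta)|\le2$. Together with (10) and (12), this proves (b).

(c), (d) Put $a_{kj}=\mathbb EY_{kj}(\eta)$. By (10) and (12),
$$\|c_{kj}\|_2\le|a_{kj}|\,\|P_\ell(\tau)\|_2+2\epsilon. \tag{15}$$
We have $a_{0j}=\langle G_{0j},f\rangle$ and $a_{1j}=\langle G_{1j},f\,\mathbb E[Y_1\mid w]\rangle$, with the conditional mean taken under the saddle law. By (13),
$$Y_1(\zeta)=t\sqrt{(d+2)/2}=x/\sqrt{1-\delta}+O(\epsilon).$$
Also $G_{11}$ is proportional to $w(1-w^2)$, so $\|G_{11}-x\|_2=O(1/d)$. Thus (14) gives $\|f\,\mathbb E[Y_1\mid w]-G_{11}\|_2\le C(\delta+\epsilon)$. By Bessel's inequality,
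$$\sum_{j\ge1}a_{0j}^2+\sum_{j\ne1}a_{1j}^2+(a_{11}-1)^2\le C(\delta+\epsilon)^2 .$$
For (c), use (15) when $j\le d^{1/20}$ and (b) for larger $j$. For (d), use (15) and note that $\tau\to v^{-1/2}$ in probability and $P_3(\tau)=\tau^3+O(1/d)$. ∎

### Proof of Theorem 1

By Lemma 5(a), the law of the flat sample is within $o(1)$ of $\mathbb P_*^{K}$ in total variation. The saddle sample has density $\mathcal L=\mathbb E_O\prod_iL^O(X_i)$ with respect to $\mathbb P_*^K$. For independent Haar rotations $O,O'\in SO(n)$,
$$\mathbb E_*\mathcal L^2=\mathbb E\psi^K\le\mathbb Ee^{K(\psi-1)},\qquad\psi=\langle L^O,L^{O'}\rangle\ge0. \tag{16}$$
It suffices to show that (16) is bounded, and tends to one if $\rho=0$. Indeed, any event $\mathcal A$ has saddle probability at most $(\mathbb E_*\mathcal L^2\cdot\mathbb P_*^K(\mathcal A))^{1/2}$, and $\mathbb E_*\mathcal L^2\to1$ forces the total variation distance to vanish.

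Write $L=c_{00}+L_0+L_\star+L_1+L_2$. Here $L_\star=c_{11}Y_{11}$, the parts $L_0$ and $L_1$ collect the other terms with $k=0$ and $k=1$, and $L_2$ collects those with $k\ge2$. By Lemma 5(b), the first four parts occupy disjoint sets of harmonic degrees. Hence
$$\psi=\|c_{00}\|_2^2+\langle L_0^O,L_0^{O'}\rangle+\langle L_\star^O,L_\star^{O'}\rangle+\langle L_1^O,L_1^{O'}\rangle+\langle L_2^O,L^{O'}\rangle+\langle(L-L_2)^O,L_2^{O'}\rangle .$$
Let $b=Oe_n$ and $b'=O'e_n$ be the two normals, and put $a=\langle b,b'\rangle$. The even moments of $\sqrt n\,a$ are at most the Gaussian ones, so
$$\mathbb Ee^{\gamma na^2/2}\le(1-\gamma)^{-1/2}\qquad(0\le\gamma<1). \tag{17}$$

Call a term $Z$ *negligible* if $\mathbb Ee^{CK|Z|}\to1$ for every fixed $C$. Finite sums of negligible terms are negligible, and $\|c_{00}\|_2^2-1$ is negligible. The hypotheses give $K\omega/d\to0$.

**The part $L_0$.** This function is zonal, so $\langle L_0^O,L_0^{O'}\rangle=\sum_{j\ge2}\|c_{0j}\|_2^2P_j(a)$. By (11), $|P_j(a)|\le a^2+1/d$ for $j\ge2$. The term is thus at most $\omega(a^2+1/d)$ in absolute value, and is negligible by (17).

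**The part $L_1$.** Under $\mathbb P_*$, the variables $|X|,w,\zeta$ are independent. Integrating out $|X|$ and $w$ extends Lemma 3: for $G=\phi(|X|,w)Y_k(\zeta)$ and fixed $F\in L^2(\mathbb P_*)$,
$$\|\langle G^O,F\rangle\|_q\le(Ck^2\sqrt q/d)^k\|G\|_2\|F\|_2. \tag{18}$$
Here we conditioned on $b$, which leaves a Haar rotation of $b^\perp$. With $k=1$, the $L^q$ norm of $\langle L_1^O,L_1^{O'}\rangle$ is at most $C\omega\sqrt q/d$. Expanding the exponential shows that this term is negligible.

**The part $L_2$.** After conditioning on one rotation, both terms have the form $\langle L_2^O,F\rangle$ with $\|F\|_2\le C$. By Lemma 5(b), the indices $k>d^{1/20}$ contribute $O(d^{-4})$. The remainder $Z$ is bounded by a constant. Summing (18) over $2\le k\le d^{1/20}$ gives $\|Z\|_q\le Cq/d^2$ for $1\le q\le d^{7/4}$, because $k^2\sqrt q/d\le d^{-1/40}$ in this range. Since $K=O(d^{3/2})$,
$$\mathbb Ee^{CK|Z|}-1\le\sum_{1\le q\le d^{7/4}}(C'K/d^2)^q+\sum_{q>d^{7/4}}(C'K/q)^q\to0 .$$

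**The leading part.** Extend $J_0$ by a zero row and column, and put $J=OJ_0O^\top$ and $J'=O'J_0O'^\top$. The harmonic $Y_{11}^O$ is proportional to $\langle b,x\rangle\,x^\top Jx$. Taking the inner product of the corresponding symmetric tensors gives
$$K\langle L_\star^O,L_\star^{O'}\rangle=\gamma\big(a\operatorname{tr}JJ'+2\,b'^\top JJ'b\big),\qquad\gamma=\frac{K\|c_{11}\|_2^2}d\le(\rho+o(1))\sqrt{d/2}.$$
The bound on $\gamma$ follows from Lemma 5(d), since $\delta\to0$ whenever $\rho>0$.

Condition on $b$ and $O'$. The variable $b'^\top JJ'b$ is centered and $1$-Lipschitz in $J$. By (T4), $\gamma\,b'^\top JJ'b$ has bounded exponential moments of every fixed order, and they tend to one if $\rho=0$.

For the other term, choose $q_0>1$ with $q_0\rho<1$. Apply Lemma 4 to the compression of $J'$ to $b^\perp$, and then use (17):
$$\mathbb E\exp(q_0\gamma a\operatorname{tr}JJ')\le\mathbb E\exp\big((q_0^2\rho^2+o(1))\,na^2/2\big)\le(1-q_0^2\rho^2)^{-1/2}+o(1).$$
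Hölder's inequality, with exponent $q_0$ on this term, shows that (16) is bounded, and that it tends to one when $\rho=0$. ∎

### Proofs of Theorems 2 and 3

The upper bound in Theorem 2 is Proposition 2.

For the lower bound, take an even $d\in\{D-2,D-1\}$ and the saddle with gap $\delta+1/D$. Embed it and the flat model in $\mathbb R^p$, which only adds coordinates of pure noise. Both belong to the class for large $D$. Along any sequence with $D\to\infty$ and $K=o(\min\{D/\delta^2,D^{3/2}\})$, Theorem 1 gives error at least $\frac12-o(1)$.

For the term $p$, take $X=Fz+\sqrt\nu g$, with $d\in\{1,2\}$ and $F$ a Haar $p\times d$ frame. Since $z$ is symmetric and $|z|\le2$, the likelihood ratio of the sample to pure noise has second moment
$$\mathbb E_{F,F'}\big(\mathbb E_{z,z'}e^{z^\top F^\top F'z'/\nu}\big)^K\le\mathbb E\exp\big(8K\|F^\top F'\|_F^2/\nu^2\big).$$
If $K=o(p)$, this tends to one, by Hölder's inequality and (17) in dimension $p$. Dimensions one and two are then indistinguishable, so the error is again at least $\frac12-o(1)$. If the lower bound of Theorem 2 failed, there would be a sequence of parameters contradicting one of these two conclusions. This proves Theorem 2.

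In Theorem 3, the case $\rho>1$ follows from Proposition 3 by taking $k$ arbitrarily large, discarding observations if $\rho=\infty$. For $\rho<1$, apply Theorem 1 with an even $d\in\{p-2,p-1\}$ and $\delta=1/d$. Both models have codimension at most two, and slope at most $2/\sqrt p$ for large $p$. ∎
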